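# A short convergence proof for the multicriteria external penalty method

Claude

*Autonomous unpublished manuscript*

## Abstract

The external penalty method of Fukuda, Graña Drummond and Raupp replaces a constrained multiobjective problem with continuous data by a sequence of unconstrained scalar problems, built from a monotonic auxiliary function. Their main theorem states that, for the classes of auxiliary functions they introduce, feasible iterates and accumulation points are weak Pareto or Pareto optimal. We give a short, self-contained proof under the same hypotheses. One passage to the limit, common to all the classes, bounds the auxiliary function on a ray, and this bound gives both feasibility and optimality. The argument also identifies exactly which continuous, weakly increasing auxiliary functions make the conclusion true for every problem.

**Keywords:** Multiobjective optimization, external penalty method, Pareto optimality, monotonic scalarization.

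**AMS subject classifications:** 90C29, 90C30.

## 1 Introduction

A classical way of handling constraints is to charge for their violation and let the price grow. For a single objective, this is the external penalty method of Zangwill [10], whose accumulation points solve the constrained problem. White [9] carried the idea over to several objectives, with subproblems understood in the Pareto sense. Huang, Yang and Teo [6] later studied vector-valued subproblems for cone constraints, and obtained weak efficiency of limit points under suitable assumptions.

Fukuda, Graña Drummond and Raupp [4] proposed a version with scalar subproblems, and afterwards a barrier counterpart [5]. Their external method minimizes $\Phi(f(x)+\rho_kP(x))$, where $f$ is the objective, $P$ is a vector-valued penalty, $\rho_k\to+\infty$, and $\Phi$ is continuous and monotonic. Their main result [4, Theorem 5.1] gives the optimality of accumulation points under either of two growth hypotheses on $\Phi$. Its proof, the only one we know of, starts from a lemma on the values along the iterates. It then runs a separate limiting argument for each hypothesis, in order to bound $\rho_kP(x^k)$ along a subsequence.

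In this note we prove the whole theorem without estimating those products. We lower $\rho_k$ to an arbitrary fixed $t\ge 0$ and take the limit at once. This shows that an accumulation point $\bar x$ satisfies

$$\Phi\big(f(\bar x)+tP(\bar x)\big)\le \Phi(f(y))\quad\text{for all } t\ge0 \text{ and all feasible } y.$$

Large values of $t$ force $P(\bar x)=0$, and $t=0$ gives optimality.

Freezing the parameter is not a new idea. It is the standard device for increasing sequences in epi-convergence, or $\Gamma$-convergence [2, Chapter 5], [8, Chapter 7], a theory that Attouch and Wets [1] applied to optimization algorithms. Our contribution is to observe that this device replaces both limiting arguments of [4] and reveals the exact condition needed on $\Phi$. No result from these works is used in our proofs.

Section 2 fixes the setting. Section 3 contains the proof, its local variant and a comparison with the original argument. Section 4 characterizes the admissible auxiliary functions, and Section 5 closes with some remarks.

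## 2 The problem and the method

All the definitions in this section are those of [4]. For $u,v\in\mathbb R^m$, the inequalities $u\le v$ and $u<v$ are meant in every coordinate. We write $\mathbb R^m_+:=\{u: u\ge0\}$ and $e:=(1,\dots,1)^\top$. The problem is

$$\text{minimize } f(x)\quad\text{subject to } x\in D, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R^m$ is continuous and $D\subseteq\mathbb R^n$ is nonempty and closed. A point $\bar x\in D$ is *weak Pareto optimal* if no $y\in D$ has $f(y)<f(\bar x)$. It is *Pareto optimal* if no $y\in D$ has $f(y)\le f(\bar x)$ and $f(y)\neq f(\bar x)$.

### 2.1 Penalty and auxiliary functions

**Definition 2.1.** A *penalty function* for $D$ is a continuous map $P:\mathbb R^n\to\mathbb R^m_+$ whose zero set is $D$.

**Definition 2.2.** A function $\Phi:\mathbb R^m\to\mathbb R$ is *$w$-increasing* if $\Phi(u)<\Phi(v)$ whenever $u<v$. It is *$s$-increasing* if $\Phi(u)<\Phi(v)$ whenever $u\le v$ and $u\ne v$.

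If $\Phi$ is continuous and $w$-increasing, then

$$u\le v\quad\Longrightarrow\quad\Phi(u)\le\Phi(v), \tag{2}$$

as we see by letting $\varepsilon\downarrow0$ in $\Phi(u)<\Phi(v+\varepsilon e)$.

**Definition 2.3.** Let $\Phi$ be continuous and $w$-increasing. It is of *$w$-type* if

$$u_j\le\Phi(u)\quad\text{for all } u\in\mathbb R^m \text{ and } j=1,\dots,m. \tag{P}$$

It is *$w$-subadditive* if $\Phi(u+v)\le\Phi(u)+\Phi(v)$ for all $u,v\in\mathbb R^m$, and

$$\text{every sequence in }\mathbb R^m_+\text{ on which }\Phi\text{ is bounded above is bounded.} \tag{Q}$$

When $\Phi$ is also $s$-increasing, these two classes are called *$s$-type* and *$s$-subadditive*, respectively.

### 2.2 The method

Choose a penalty function $P$, an auxiliary function $\Phi$, and positive numbers $\rho_k\to+\infty$. A sequence $\{x^k\}$ is generated by the *multicriteria external penalty method (MEPM)* if

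$$x^k\in\operatorname*{argmin}_{x\in\mathbb R^n}\ \Phi\big(f(x)+\rho_kP(x)\big),\qquad k=1,2,\dots \tag{3}$$

As in [4], the existence of these minimizers is part of the hypothesis. That paper also requires $\{\rho_k\}$ to be increasing, which we do not need.

## 3 Convergence analysis

The following is [4, Theorem 5.1].

**Theorem 3.1.** *Let $\{x^k\}$ be generated by MEPM, with $\Phi$ of $w$-type or $w$-subadditive.*

1. *An iterate is weak Pareto optimal for (1) if and only if it lies in $D$.*
2. *Every accumulation point of $\{x^k\}$ is weak Pareto optimal for (1).*

*If $\Phi$ is of $s$-type or $s$-subadditive, both statements hold with "Pareto" in place of "weak Pareto".*

*Proof.* Optimal points are feasible by definition. By Definition 2.2, a minimizer of $\Phi\circ f$ on $D$ is weak Pareto optimal, and Pareto optimal if $\Phi$ is $s$-increasing, since a feasible point dominating it would have a smaller value of $\Phi\circ f$. So it suffices to show that feasible iterates and accumulation points are such minimizers.

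Take any $y\in D$ and put $c:=\Phi(f(y))$. Since $P(y)=0$, (3) gives

$$\Phi\big(f(x^k)+\rho_kP(x^k)\big)\le c\quad\text{for all }k. \tag{4}$$

For $x^k\in D$ this reads $\Phi(f(x^k))\le\Phi(f(y))$, which proves item 1.

Now let $\bar x$ be an accumulation point, and fix $t\ge0$. For all large $k$ we have $t\le\rho_k$, so $\Phi(f(x^k)+tP(x^k))\le c$ by (2) and (4). By continuity,

$$\Phi\big(f(\bar x)+tP(\bar x)\big)\le c\quad\text{for all }t\ge0. \tag{5}$$

It follows that the nonnegative vectors $tP(\bar x)$, $t=1,2,\dots$, form a bounded sequence. Indeed, if $\Phi$ is of $w$-type, then $tP_j(\bar x)\le c-f_j(\bar x)$ for all $j$. If $\Phi$ is $w$-subadditive, then $\Phi(tP(\bar x))\le c+\Phi(-f(\bar x))$ and (Q) applies. Hence $P(\bar x)=0$, that is, $\bar x\in D$. Finally, (5) with $t=0$ gives $\Phi(f(\bar x))\le\Phi(f(y))$. $\square$

### 3.1 The local version

The same proof covers the local method of [4, Section 5.1].

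**Corollary 3.2.** *Let $\Phi$ be of $w$-type or $w$-subadditive, and let $V\subset\mathbb R^n$ be a compact set that meets $D$. Define $\{x^k\}$ by (3) with $V$ in place of $\mathbb R^n$. Then every accumulation point minimizes $\Phi\circ f$ on $D\cap V$. It is thus weak Pareto optimal for $f$ on $D\cap V$, and Pareto optimal there if $\Phi$ is $s$-increasing. If the minimizer is unique, the whole sequence converges to it.*

*Proof.* Accumulation points lie in $V$, and (4) holds for every $y\in D\cap V$, so the preceding proof applies. A sequence in a compact set with only one accumulation point converges. $\square$

**Remark 3.3.** Corollary 3.2 has two restrictions that are missing from the corresponding consequences of the main theorem in the preprint of [4]. Both are needed, even for $n=m=1$ and $\Phi(u)=u$.

First, optimality is relative to $D\cap V$ (compare [4, Theorem 5.3]). For $D=\mathbb R$, $P=0$, $f(x)=x^2-x^3$ and $V=[-1/2,1/2]$, all iterates equal $0$, yet $f(2)<f(0)$.

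Second, convergence of the whole sequence uses its boundedness (compare [4, Corollary 5.2]). For $D=\{0\}$, $f(x)=x/(1+x^2)$, $P=f^2$ and $\rho_k>1$, the solutions of (3) are the points where $f=-1/(2\rho_k)$, namely $-\rho_k\pm\sqrt{\rho_k^2-1}$. Alternating the signs gives an unbounded sequence that accumulates at the unique solution $0$.

### 3.2 Comparison with the original proof

The proof in [4] follows a pattern familiar from scalar optimization (see, e.g., [3, Lemma 3]): estimates along the iterates show that the penalty tends to zero, and feasibility of the limit follows. The estimates depend on the class of $\Phi$, so the argument is carried out twice. For $w$-type functions, it bounds $f(x^k)$ and then each $\rho_kP_j(x^k)$ along a convergent subsequence. For $w$-subadditive functions, it estimates $\limsup\Phi(\rho_kP(x^k))$, passes to a further subsequence and applies (Q). Each branch then takes one limit for feasibility and another for optimality, and both rely on the preparatory Lemma 4.3 of that paper.

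In our proof, the single limit (5) replaces that lemma and all of these limits. The class of $\Phi$ matters only afterwards, when two fixed vectors remain, and each class takes one line.

Several ingredients are shared. The two one-line estimates after (5) are pointwise forms of inequalities (9) and (11) of [4]. Inequality (10) there already lowers $\rho_k$ to $\rho_1$, but it is used only for optimality. Allowing every $t$ is what makes it yield feasibility as well. The first paragraph of our proof verifies a standard scalarization fact, which [4] quotes from [7, Chapter 5].

## 4 Other auxiliary functions

Inequality (5) was derived for an arbitrary continuous $w$-increasing $\Phi$. The growth hypotheses served only to deduce $P(\bar x)=0$ from it. This suggests the following condition:

$$\text{for all }u,v\in\mathbb R^m\text{ and }p\in\mathbb R^m_+\setminus\{0\},\text{ there is }t\ge0\text{ with }\Phi(u+tp)>\Phi(v). \tag{R}$$

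It turns out to be both sufficient and necessary.

**Proposition 4.1.** *Let $\Phi:\mathbb R^m\to\mathbb R$ be continuous and $w$-increasing.*

1. *If (R) holds, then items 1 and 2 of Theorem 3.1 hold for every sequence satisfying (3). If $\Phi$ is also $s$-increasing, they hold with "Pareto" in place of "weak Pareto".*
2. *If (R) fails, then there are an instance of (1) with $n=1$ and a penalty function such that, for all $\rho_k>0$, subproblem (3) has the same unique solution, and this solution is infeasible.*

*Proof.* 1. Follow the proof of Theorem 3.1 up to (5). If $P(\bar x)\ne0$, then (5) contradicts (R) with $u=f(\bar x)$, $p=P(\bar x)$ and $v=f(y)$. So $\bar x\in D$, and $t=0$ finishes the proof.

2. There are $u,v\in\mathbb R^m$ and $p\in\mathbb R^m_+\setminus\{0\}$ with $\Phi(u+tp)\le\Phi(v)$ for all $t\ge0$. Choose $a>0$ with $u+ae>v$, and set

$$D:=(-\infty,0],\qquad f(x):=u+a|x-2|\,e,\qquad P(x):=\min\{1,\max\{0,x\}\}\,p.$$

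Let $\rho>0$, and note that $f(2)+\rho P(2)=u+\rho p$. If $x\le1$, then $f(x)+\rho P(x)\ge u+ae>v$. If $x>1$ and $x\ne2$, then $f(x)+\rho P(x)>u+\rho p$. In both cases $\Phi(f(x)+\rho P(x))>\Phi(u+\rho p)$. So the unique minimizer is $2\notin D$. $\square$

**Example 4.2.** Every function in Definition 2.3 satisfies (R), by Theorem 3.1 and item 2 above. Moreover, (R) passes from $\Phi$ to $u\mapsto\Phi(\alpha u+\omega)$ for all $\alpha>0$ and $\omega\in\mathbb R^m$. Hence the families of this form, treated by additional estimates in [4, Section 6], need no separate argument.

**Example 4.3.** The function $\Phi(u)=\sum_iu_i^3$ is continuous, $s$-increasing and satisfies (R). It belongs to none of the classes of Definition 2.3, because (P) fails at $(1/2,0,\dots,0)^\top$ and $\Phi(2e)>2\Phi(e)$.

**Example 4.4.** For $m\ge2$, the continuous $s$-increasing function $\Phi(u)=\sum_i\arctan u_i$ violates (R). With $u=0$, $p=(1,0,\dots,0)^\top$ and $v=e$, we have $\Phi(tp)<\pi/2\le\Phi(e)$ for all $t\ge0$. Thus continuity and monotonicity alone do not guarantee feasible accumulation points.

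## 5 Final remarks

The convergence theorem for MEPM reduces to the ray inequality (5), and (R) is exactly the condition that turns this inequality into feasibility for every problem. As in [4], the existence of the iterates (3) and of their accumulation points is a separate matter, which requires further assumptions.

The final section of [4] asks about an extension to vector optimization. Item 1 of Proposition 4.1 provides one. Replace $\mathbb R^m_+$ by a closed convex pointed cone $C$ with nonempty interior, both in Definition 2.1 and in (R). Read $u\le v$ as $v-u\in C$, and $u<v$ as $v-u\in\operatorname{int}C$. Then (2) follows as before, with any $e\in\operatorname{int}C$, and the proof of that item is unchanged.
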